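\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{boxedminipage}
\usepackage[margin=1.1in]{geometry}
\usepackage[small]{caption}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lberr}{\mathrm{lberr}}
\newcommand{\aterr}{\mathrm{aterr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{The Braced Ladder: A Nearly Optimal Leaderboard\\ for Machine Learning Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
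\maketitle

\begin{abstract}
A leaderboard uses $n$ holdout points to track the smallest true loss among $k$
adaptively chosen classifiers. Blum and Hardt achieved error
$O((\log(kn)/n)^{1/3})$, proved a lower bound of $\Omega(\sqrt{\log(k)/n})$,
and asked for the right rate. Hardt later raised the exponent of $n$ to $2/5$.

We give an efficient mechanism, the \emph{Braced Ladder}, with error
$O(\log n\cdot\sqrt{\log(kn)/n})$ for any number of submissions on any domain.
The exponents of both $n$ and $\log k$ are optimal. The mechanism uses a
hierarchy of sample blocks, as does recent work of Gribelyuk et al.\ on adaptive
statistical queries. A new correction rule, analyzed without differential
privacy, keeps the overhead to one factor of $\log n$.

We also show that some overhead is necessary. Every mechanism has error
$\Omega(\log(\min\{k,n\})/\sqrt n)$, so the nonadaptive rate
$\sqrt{\log(k)/n}$ cannot be attained. For polynomially many submissions the
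two bounds determine the optimal error up to a factor of $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Competitions and public benchmarks score a long stream of classifiers on a
single holdout set. Participants read the scores and use them to decide what to
try next. Later submissions therefore depend on the holdout set, and the usual
concentration bounds no longer justify the numbers on the leaderboard.

Blum and Hardt~\cite{BH15} observed that a leaderboard only has to follow the
best loss achieved so far. This number changes rarely, and so it can be
published without revealing much about the data. Their Ladder mechanism answers
$k$ submissions from $n$ points with error $O((\log(kn)/n)^{1/3})$. For
submissions fixed in advance the optimal error is $\Theta(\sqrt{\log(k)/n})$,
and they left the gap between these rates as an open problem.
Hardt~\cite{Hardt17} improved the upper bound to
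$O(\log(k)^{2/5}\log(kn)^{1/5}/n^{2/5})$. He conjectured that the right exponent
is $1/2$, and noted that even the nonadaptive rate had not been ruled out.

We show that adaptivity does make the leaderboard problem harder, and that it
does so by at most a logarithmic factor in the sample size.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a mechanism whose leaderboard error is, with high probability,
\[
O\left(\log n\cdot\sqrt{\frac{\log(kn)}{n}}\right)
\]
(Theorem~\ref{thm:ub}). There is no restriction on the analyst, the domain, or
the size of $k$. For all $n^{\Omega(1)}\le k\le 2^{O(n)}$ this is within
$O(\log n)$ of the lower bound of~\cite{BH15}. The mechanism needs only the
losses of each submission on the holdout set, and runs in total time
$O((k+\sqrt n)n)$.

\item We prove that every mechanism, efficient or not, can be forced to make
error $\Omega(\log(\min\{k,n\})/\sqrt n)$ (Theorem~\ref{thm:lb}). For
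$k=n^{\Theta(1)}$, where the nonadaptive rate is $\sqrt{\log(n)/n}$, the optimal
leaderboard error thus lies between
\[
\Omega\left(\frac{\log n}{\sqrt n}\right)
\qquad\text{and}\qquad
O\left(\frac{\log^{3/2}n}{\sqrt n}\right).
\]

\item Suppose that each new score must also be accurate for the submission that
triggered it, as is the case for the Ladder and for our mechanism. We then prove
the lower bound $\Omega(\sqrt{\log(n)\log(k)/n})$ for $n\le k\le e^{\sqrt n}$.
Under this requirement our mechanism is optimal up to $O(\sqrt{\log n})$
throughout that range.
\end{enumerate}

We do not close the remaining logarithmic gaps. Our results are theoretical, and
we have not tried to make the constants practical.

\subsection{Related Work}

The best bound stated for the leaderboard problem that we know of is that of
Hardt's Shaky Ladder~\cite{Hardt17}, quoted above. It combines the sparse vector
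technique with the generalization properties of differential
privacy~\cite{DFHPRR15a,BNSSSU16}. Allouah and Duchi~\cite{AD26} extend this
approach to benchmarks with several criteria. For one criterion their bound also
has exponent $2/5$.

The work closest to our upper bound is by Gribelyuk, Lin, Lyu, Majid, Woodruff,
Yu and Zhou~\cite{GLLMWYZ26}, who build on the estimator--corrector--learner
framework of~\cite{GLWYZ26}. They answer $k$ adaptive statistical queries to
accuracy $\alpha$ with $(\sqrt k/\alpha+1/\alpha^2)\,\polylog(k/\alpha)$ samples.
On a known finite domain $\mathcal U$ they need
$(\sqrt{\log|\mathcal U|}/\alpha^2)\,\polylog(k/\alpha)$ samples. Taking running
minima of the answers gives leaderboard error
\[
\min\left\{\frac{\sqrt k}{n}+\frac1{\sqrt n},\
\frac{\log^{1/4}|\mathcal U|}{\sqrt n}\right\}\cdot\polylog(kn),
\]
which already has exponent $1/2$ when $k\le n$ or the domain is small.

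The architecture we use appears first in~\cite{GLLMWYZ26}: logarithmically many
blocks, comparisons between neighboring blocks, and a capped number of
reweighting steps that become geometrically rarer toward the last block. We
expect that their mechanism, combined with the sparse vector technique, would
give leaderboard error $\polylog(kn)/\sqrt n$ in general. Our contribution is to
obtain the optimal power of $\log k$, with a single further factor of $\log n$.
Two ingredients make this possible. We test all levels of the hierarchy
together, with weights in the style of the exponential mechanism~\cite{MT07}. We
then bound the information released about each block \emph{conditionally on the
earlier blocks}, by a direct likelihood ratio argument. This refines the counting
argument of~\cite{BH15} and is related to max-information~\cite{DFHPRR15b}.

Fingerprinting lower bounds~\cite{HU14,SU15} show that about $\sqrt k/\alpha$
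samples are needed for $k$ adaptive queries. This is less than $1/\alpha^2$ for
the roughly $1/\alpha$ queries that are known to embed in a leaderboard.
Stronger bounds hold for mechanisms whose answers must stay close to empirical
averages~\cite{Hardt17,LT24}. Our lower bound makes no such assumption. It
borrows from~\cite{Hardt17} the device of decreasing offsets, which makes a
leaderboard respond to every query.

\subsection{Preliminaries}

Fix a domain $X$, a label set $Y$ and a loss $\ell\colon Y\times Y\to[0,1]$. The
holdout set $S$ consists of $n$ independent draws from an unknown distribution
$\cD$ on $X\times Y$. For a function $g$ on $X\times Y$, we write $\cD(g)$ for
its expectation and $S'(g)$ for its average over a part $S'$ of the sample. A
classifier $f\colon X\to Y$ defines the function $q_f(x,y)=\ell(f(x),y)$, and its
\emph{true loss} is $R_\cD(f)=\cD(q_f)$. Logarithms are natural unless a base is
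shown.

\section{Sequential and Adaptive Loss Estimation}

We work in the model of~\cite{BH15}. In round $t=1,\dots,k$ an analyst $\cA$
submits
\[
f_t=\cA(f_1,R_1,\dots,f_{t-1},R_{t-1}),
\]
and the mechanism, which holds $S$ and may be randomized, replies with a score
$R_t$. A guarantee must hold for every pair $(\cD,\cA)$. The analyst may
therefore depend on $\cD$, but it learns about $S$ only through the scores. We
take $\cA$ to be deterministic, since the coins of a randomized analyst can be
fixed.

\subsection{Leaderboard Accuracy}

\begin{definition}[\cite{BH15}]
The \emph{leaderboard error} of the scores $R_1,\dots,R_k$ is
\[
\lberr=\max_{1\le t\le k}\Big|\min_{1\le i\le t}R_\cD(f_i)-R_t\Big|.
\]
\end{definition}

A leaderboard usually credits a new score to the submission that has just
arrived. The following variant also measures whether this credit is deserved.

\begin{definition}
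The \emph{attributed error} $\aterr$ is the smallest $\alpha\ge\lberr$ such that
$|R_t-R_\cD(f_t)|\le\alpha$ whenever $t=1$ or $R_t\ne R_{t-1}$.
\end{definition}

\section{The Braced Ladder Mechanism}

The mechanism splits the holdout set into blocks $S_0,\dots,S_J$ and computes
all scores from a reweighting of $S_0$. The analyst may overfit to $S_0$, and the
other blocks serve to repair the weights. For each level $j$ we maintain a
function $c_j$ such that $S_0(c_jq)$ predicts the difference
$S_j(q)-S_{j-1}(q)$. If all these predictions are good, then by telescoping the
reweighted average $S_0((1+\sum_jc_j)q)$ is close to $S_J(q)$. If they are not,
we correct some of the $c_j$. Corrections reveal information about later blocks,
but we will see that the amount decays geometrically along the chain. The last
block therefore remains accurate.

Given $n$, $k$ and a failure probability $\beta\in(0,1)$, let
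$L=\lceil\log(4(k+n)/\beta)\rceil$, and let $J\ge0$ be the largest integer with
$576\,J(J+1)4^JL\le n$. Put
\[
m=2^J,\qquad N=\Big\lfloor\frac n{J+1}\Big\rfloor,\qquad
\eta=\frac{64}{\sqrt N},\qquad h=\lceil2\sqrt L\rceil .
\]
If $J=0$ the mechanism always outputs $1$. Otherwise it proceeds as in
Figure~\ref{fig:braced}, and we have
\begin{equation}\label{eq:params}
N\ge576\,Jm^2L,\qquad J\le L,\qquad h\le3\sqrt L .
\end{equation}
Only the values of $c_j$ on $S_0$ have to be stored. There are at most $k+m$
tests, and each takes $O(n)$ arithmetic operations.

\begin{figure}[ht]
\setlength{\fboxsep}{2mm}
\begin{boxedminipage}{\textwidth}
\noindent{\bf Input:} Disjoint blocks $S_0,\dots,S_J$ of $S$, each of size $N$.

\noindent{\bf Algorithm:}
\begin{itemize}[noitemsep,topsep=0pt]
\item Set $R_0\leftarrow1$ and $c_1,\dots,c_J\leftarrow0$.
\item {\bf For each} round $t\leftarrow1,\dots,k$, receive $f_t$ and let $q=q_{f_t}$.
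\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item {\bf Test.} For $j=1,\dots,J$ compute
\begin{align*}
r_j&=\big(S_j(q)-S_{j-1}(q)-S_0(c_jq)\big)/\eta,
& z_j&=\sign(r_j)\min\{\lfloor|r_j|\rfloor,h\},\\
V_j&=z_1^2+\dots+z_j^2,
& w_j&=\exp(V_j-j-2L).
\end{align*}
Call level $j$ \emph{eligible} if $z_j\ne0$ and $V_j\ge L$. Give each eligible
level $j$ the weight $w_j$, and give the outcome \emph{pass} the weight $1$. Draw
one outcome with probability proportional to its weight.
\item {\bf If} level $j$ is drawn, make a \emph{correction}: set
$c_i\leftarrow c_i+\eta z_iq$ for all $i\le j$. If this is the $m$-th correction
overall, \emph{halt} and output $R_{t-1}$ in this and all later rounds.
Otherwise return to Step~1.
\item {\bf If} \emph{pass} is drawn, let $b_t=S_0\big((1+c_1+\dots+c_J)q\big)$ and
{\bf output} $R_t\leftarrow\min\{R_{t-1},[b_t]\}$.
\end{enumerate}
\end{itemize}
\end{boxedminipage}
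\caption{\label{fig:braced}The Braced Ladder. Here $[b]$ is the point of
$\{0,1/m,2/m,\dots,1\}$ nearest to $b$.}
\end{figure}

\begin{theorem}\label{thm:ub}
For every distribution and every analyst, the Braced Ladder satisfies, with
probability at least $1-\beta$,
\[
\lberr\le\aterr\le330\,(J+1)\sqrt{\frac Ln}\,.
\]
Here $J+1=O(\log(2+n/L))$. In particular, for $n\ge2$,
\[
\lberr\le O\left(\log n\cdot\sqrt{\frac{\log(kn/\beta)}{n}}\right).
\]
\end{theorem}

\begin{proof}
If $J=0$, then $n<4608L$ and the bound exceeds $1$. So assume $J\ge1$, and fix
$\cD$ and $\cA$.

The \emph{transcript} $\tau$ lists the outcomes of all tests. A pass is recorded
together with the score $R_t$. A correction at level $j$ is recorded as the
vector $(z_1,\dots,z_j)$. Let $\cT$ be the finite set of lists with the following
properties: the scores are nonincreasing grid points; each correction is an
integer vector of length at most $J$ with entries in $[-h,h]$ and nonzero last
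entry; and the list ends at its $k$-th pass or $m$-th correction, whichever comes
first. Write $P(\tau\mid S)$ for the probability of $\tau\in\cT$ given the sample.

Each $\tau\in\cT$ determines the submitted classifiers and the functions $c_j$ at
all times, \emph{without reference to the sample}. It also determines the
\emph{energies}
\[
E_j=\sum_{\text{corrections at levels}\ \ge j}z_j^2\qquad(1\le j\le J).
\]
There are at most $E_j$ corrections at level exactly $j$, and
$E_j\le mh^2\le9mL$.

For $-1\le a<J$ let $S_{\le a}=(S_0,\dots,S_a)$, which is empty when $a=-1$.
Define the following functions of $\tau$:
\[
\Lambda_a=1+3\sum_{j=a+1}^JE_j+\sum_{i=1}^ae^{-(a-i)}E_i\quad(0\le a<J),
\qquad\Lambda_{-1}=\Lambda_0+mL .
\]
The first claim says that $\Lambda_a$ bounds what the transcript reveals to
someone who already knows $S_{\le a}$.

\begin{claim}\label{claim:cost}
For each $-1\le a<J$ there are numbers $Q_a(\tau\mid S_{\le a})\ge0$ with
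$\sum_{\tau\in\cT}Q_a(\tau\mid S_{\le a})\le1$ such that, for all $\tau$ and $S$,
\[
P(\tau\mid S)\le e^{\Lambda_a(\tau)}\,Q_a(\tau\mid S_{\le a}).
\]
\end{claim}

\begin{proof}
First let $a\ge0$. We define $Q_a$ as a product of sub-probability distributions,
one for each test. Given the earlier outcomes, $S_{\le a}$ determines
$z_1,\dots,z_a$ and the score that a pass would release. Put $V_0=0$ and
$w_0=e^{-2L}$. Let $Z_a$ be $1$ plus the total weight of the eligible levels
$i\le a$. The mechanism normalizes its weights by $Z_J\ge Z_a$.

Start from the true weights of the pass and of the eligible levels $i\le a$. To
every integer vector $(z_1,\dots,z_a,y_{a+1},\dots,y_j)$ with $a<j\le J$ and
$y_j\ne0$, assign the weight
\[
w_a\prod_{l=a+1}^je^{-1-2y_l^2}.
\]
With $\sigma=\sum_{y\in\mathbb Z\setminus\{0\}}e^{-2y^2}<0.3$, these new weights
sum to at most
\[
w_a\cdot\frac\sigma e\sum_{s\ge0}\Big(\frac{1+\sigma}e\Big)^s
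=\frac{\sigma\,w_a}{e-1-\sigma}\le\frac{w_a}2 .
\]
We pay for them by subtracting $w_a/2$ from one of the old weights. Let $i^*$ be
the last index in $\{1,\dots,a\}$ with $z_{i^*}\ne0$.
\begin{itemize}[noitemsep]
\item If $i^*$ exists and is eligible, subtract from $w_{i^*}$. In this case
$w_a=e^{-(a-i^*)}w_{i^*}$.
\item Otherwise subtract from the weight of the pass. In this case $V_a<L$, so
$w_a\le e^{-L}$.
\end{itemize}
Dividing all weights by $Z_a$ gives a sub-probability distribution that depends
on the sample only through $S_{\le a}$.

Since $1-x/2\ge e^{-x}$ on $[0,1]$, the true probability of an outcome exceeds
its new probability by a factor of at most
\[
\begin{cases}
\exp\big(3\sum_{l=a+1}^jz_l^2\big)&\text{for a correction at level }j>a,\\
\exp\big(e^{-(a-i)}\big)&\text{for a correction at level }i\le a,\\
\exp\big(e^{-L}\big)&\text{for a pass.}
\end{cases}
\]
The first case uses $w_j=w_a\prod_{l=a+1}^je^{z_l^2-1}$. There are at most $E_i$
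corrections at level $i$ and at most $k\le e^L$ passes, so the product of these
factors over all tests is at most $e^{\Lambda_a}$.

It remains to treat $a=-1$. The probabilities used to define $Q_0$ do not depend
on the data, because $S_0$ enters only through the released scores. Let
$Q_{-1}(\tau)$ be $e^{-mL}$ times the product of these probabilities, whatever
scores $\tau$ records. A nonincreasing sequence of scores of a given length is
determined by how often each of the $m$ nonzero grid points occurs in it. Hence
there are at most $(k+1)^m\le e^{mL}$ ways to fill in the scores, and
$\sum_\tau Q_{-1}(\tau)\le1$. Finally,
$Q_0(\tau\mid S_0)\le e^{mL}Q_{-1}(\tau)$.
\end{proof}

We use this to transfer exponential moment bounds from a fixed transcript to the
one that actually occurs.

\begin{claim}\label{claim:transfer}
Let $-1\le a<J$. Suppose that $W(\tau,S)\ge0$ satisfies
$\E[W(\tau,S)\mid S_{\le a}]\le1$ for every fixed $\tau\in\cT$. Then the actual
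transcript satisfies $\log W\le\Lambda_a+L$ except with probability $e^{-L}$.
\end{claim}

\begin{proof}
By Claim~\ref{claim:cost}, the expectation of $We^{-\Lambda_a}$ in the actual
interaction is
\[
\E_S\sum_\tau P(\tau\mid S)e^{-\Lambda_a(\tau)}W(\tau,S)
\le\E_S\sum_\tau Q_a(\tau\mid S_{\le a})\,\E[W(\tau,S)\mid S_{\le a}]\le1 .
\]
Now apply Markov's inequality.
\end{proof}

Next we bound energy in terms of information. If level $j$ is corrected often,
then $c_j$ distinguishes $S_j$ from $S_{j-1}$. This is possible only if the
transcript reveals a lot about those two blocks.

\begin{claim}\label{claim:energy}
Except with probability $2Je^{-L}$, we have $128E_j\le\Lambda_{j-2}+L$ for all
$1\le j\le J$.
\end{claim}

\begin{proof}
Fix $j$ and write $\Delta(g)=S_j(g)-S_{j-1}(g)$. An update
$c_j\leftarrow c_j+\eta z_jq$ increases $\Delta(c_j)-\frac12S_0(c_j^2)$ by
\[
\eta^2z_jr_j-\tfrac12\eta^2z_j^2S_0(q^2)\ge\tfrac12\eta^2z_j^2,
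\]
because $z_jr_j\ge z_j^2$ and $0\le q\le1$. So the final value $c$ of $c_j$
satisfies
\begin{equation}\label{eq:progress}
\Delta(c)-\tfrac12S_0(c^2)\ge\tfrac12\eta^2E_j .
\end{equation}
For every $\tau\in\cT$, the function $c$ is a sum of at most $m$ updates. By
\eqref{eq:params} and by Cauchy--Schwarz, respectively, we have the pointwise
bounds
\[
|c|\le\eta mh\le8\qquad\text{and}\qquad c^2\le B:=\eta^2mE_j .
\]

We first replace $S_0(c^2)$ by $\cD(c^2)$. Let
\[
W=\exp\Big(\frac NB\big(\tfrac12\cD(c^2)-S_0(c^2)\big)\Big),
\]
with $W=1$ if $B=0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E W\le1$ for
fixed $\tau$. Moreover,
\[
\Lambda_{-1}+L\le1+27mJL+mL+L\le30mJL\le\frac N{2m}.
\]
Claim~\ref{claim:transfer} with $a=-1$ shows that, except with probability
$e^{-L}$,
\[
\tfrac12\cD(c^2)-S_0(c^2)\le\frac B{2m}=\tfrac12\eta^2E_j .
\]
Together with \eqref{eq:progress} this gives
\begin{equation}\label{eq:progress2}
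\Delta(c)-\tfrac14\cD(c^2)\ge\tfrac14\eta^2E_j .
\end{equation}

Now let
\[
W'=\exp\Big(\frac N8\big(\Delta(c)-\tfrac14\cD(c^2)\big)\Big).
\]
For fixed $\tau$ the function $g=c/8$ has $|g|\le1$, so
$\cD(e^{\pm g})\le\exp(\pm\cD(g)+\cD(g^2))$. It follows that
$\E e^{N\Delta(g)}\le\exp(N\cD(c^2)/32)$, that is, $\E W'\le1$. Also, for fixed
$\tau$, the variable $W'$ depends only on $S_{j-1}$ and $S_j$ and is independent
of $S_{\le j-2}$. By Claim~\ref{claim:transfer}, $\log W'\le\Lambda_{j-2}+L$
except with probability $e^{-L}$. On the other hand, \eqref{eq:progress2} gives
$\log W'\ge N\eta^2E_j/32=128E_j$. A union bound over $j$ finishes the proof.
\end{proof}

These inequalities force the energies to decay geometrically.

\begin{claim}\label{claim:decay}
If the conclusion of Claim~\ref{claim:energy} holds, then the mechanism does not
halt and $\Lambda_{J-1}\le2L$.
\end{claim}

\begin{proof}
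Let $M=\max_jE_j/(2^{J-j}L)$. Since $\sum_{s\ge0}(2/e)^s<4$, we have
\begin{equation}\label{eq:lambda}
\Lambda_a\le1+7M\,2^{J-a}L\qquad(0\le a<J).
\end{equation}
Hence $\Lambda_{j-2}+L\le(28M+2)2^{J-j}L$ for $j\ge2$, and
$\Lambda_{-1}+L\le(14M+4)2^{J-1}L$. Applying Claim~\ref{claim:energy} at an index
that attains $M$ yields $128M\le28M+4$. Thus $M\le1/25$.

It follows that $\sum_jE_j\le mL/25$. By eligibility, each correction contributes
at least $L$ to this sum, so there are fewer than $m$ corrections. Also,
\eqref{eq:lambda} gives $\Lambda_{J-1}\le1+14L/25\le2L$.
\end{proof}

We can now bound the error, starting with the last block. Write $q_t=q_{f_t}$.
For each $t\le k$ and each choice of sign, let
\[
W=\exp\Big(\pm4\sqrt{LN}\,\big(S_J(q_t)-\cD(q_t)\big)-2L\Big),
\]
with $W=0$ if $\tau$ does not reach round $t$. By Hoeffding's lemma,
Claim~\ref{claim:transfer} applies with $a=J-1$. So outside a further event of
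probability $2ke^{-L}$, we have $\log W\le3L$ in all $2k$ cases, and therefore
\begin{equation}\label{eq:top}
|S_J(q_t)-R_\cD(f_t)|\le2\sqrt{L/N}\qquad\text{for all }t\le k .
\end{equation}

Next consider a test with $V_J\ge4L$. The last level $j$ with $z_j\ne0$ is
eligible and has $w_j\ge e^{2L-J}\ge e^L$. Given the sample and the past, such a
test passes with probability at most $e^{-L}$. So except with probability
$(k+m)e^{-L}$, every test that passes has $V_J<4L$. In such a test $|z_j|<h$, and
hence $|r_j|\le|z_j|+1$, for all $j$. Telescoping and Cauchy--Schwarz give
\begin{equation}\label{eq:telescope}
|S_J(q_t)-b_t|=\eta\,\Big|\sum_{j=1}^Jr_j\Big|
\le\eta\big(2\sqrt{JL}+J\big)\le192\sqrt{JL/N}.
\end{equation}

The exceptional events have total probability at most
$(2J+3k+m)e^{-L}\le\beta$. We have $N\ge n/(2(J+1))$, and the maximality of $J$
gives $1/m\le48(J+2)\sqrt{L/n}$. So \eqref{eq:top} and \eqref{eq:telescope} imply
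that, for all $t$,
\[
\big|[b_t]-R_\cD(f_t)\big|\le194\sqrt{\frac{JL}N}+\frac1{2m}
\le330\,(J+1)\sqrt{\frac Ln}\,.
\]
The theorem follows because $R_t=\min_{i\le t}[b_i]$, and $R_t=[b_t]$ whenever
$t=1$ or $R_t\ne R_{t-1}$.
\end{proof}

\subsection{A lower bound on leaderboard accuracy}

The lower bound of~\cite{BH15} uses classifiers that are fixed in advance. An
adaptive analyst can force a larger error.

\begin{theorem}\label{thm:lb}
There are constants $c,n_0>0$ with the following property. Let $n,k\ge n_0$ and
consider the $0/1$-loss. In each case below there is a domain $X$ on which, for
every mechanism, some distribution and some analyst make the stated inequality
hold with probability at least $2/3$.
\begin{enumerate}[label=(\alph*)]
\item For all such $n$ and $k$: $\ \lberr>c\,\log(\min\{k,n\})/\sqrt n$.
\item For $n\le k\le e^{\sqrt n}$: $\ \aterr>c\,\sqrt{\log(n)\log(k)/n}$.
\end{enumerate}
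\end{theorem}

Both parts follow from one attack, which we describe next.

\section{The halving attack}

The analyst uses the scores to estimate the mean of a Gaussian. It then moves to
a random subspace of half the dimension that contains the error of this
estimate, and repeats. We will show that each repetition uses up part of the
precision that the sample provides.

Fix integers $\nu\ge4$ and $T\ge1$, and let $d_j=2^{T-j}\nu$ for $0\le j\le T$.
Take $X=\R^{d_0}\times[0,1]$ and $Y=\{0,1\}$. For $p\in\R^{d_0}$, the
distribution $\cD_p$ draws an instance $(x,u)$ with $x\sim\mathcal N(p,I)$ and
$u$ independent and uniform, and gives it the label $0$. We choose
$p\sim\mathcal N(0,I/n)$.

For a unit vector $v$, a point $a\in\R^{d_0}$ and $\theta\in[1/4,3/4]$, define
\[
f_{v,a,\theta}(x,u)=\mathbf 1\big\{u\le\theta-\tfrac14\sign\langle v,x-a\rangle\big\}.
\]
If $\Phi$ is the standard normal distribution function, then
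\[
R_{\cD_p}(f_{v,a,\theta})=\theta-\psi(\langle v,p-a\rangle),
\qquad\text{where }\psi(s)=\tfrac14(2\Phi(s)-1).
\]
The function $\psi$ is odd and increasing. Its derivative is at most $1/5$
everywhere and at least $1/10$ on $[-1,1]$.

The attack maintains an affine subspace $A_j$ of dimension $d_j$ that contains
$p$, starting from $A_0=\R^{d_0}$. Stage $j=0,\dots,T-1$ has two steps.
\begin{enumerate}
\item \emph{Probe.} Make some submissions and compute a point $a_j\in A_j$, using
only $A_0,\dots,A_j$ and the scores received so far.
\item \emph{Halve.} Draw $A_{j+1}$ uniformly from the affine subspaces of $A_j$
that have dimension $d_{j+1}$ and contain both $a_j$ and $p$.
\end{enumerate}
The analyst uses its knowledge of $p$ only in the second step. Any rounds left
at the end are filled by repeating the last submission.

\begin{lemma}\label{lem:halving}
For every mechanism and every way of probing,
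\[
\E\sum_{j=0}^{T-1}\frac{d_j}{\|p-a_j\|^2}\le8n .
\]
\end{lemma}

\begin{proof}
Let $\cF_j$ be generated by the sample, the coins of the mechanism, and
$A_0,\dots,A_j$. The points $a_0,\dots,a_j$ are $\cF_j$-measurable. Let $\bar x$
be the mean of the $n$ Gaussian vectors in the sample. We claim that, given
$\cF_j$, the point $p$ has a density on $A_j$ proportional to
\[
\pi_j(p)=\exp\big(-n\|p-\bar x/2\|^2\big)\prod_{i<j}\|p-a_i\|^{d_i/2}.
\]
In particular, $p\ne a_j$ almost surely.

For $j=0$ this is the Gaussian posterior. The induction step is a case of the
Blaschke--Petkantschin formula, which we derive directly. Move the origin to
$a_j$. Consider a uniform unit vector $\omega\in A_j$ and a uniform
$d_{j+1}$-dimensional subspace $H\subset A_j$ containing $\omega$. By rotation
invariance, we get the same pair by drawing $H$ uniformly first and then a
uniform unit vector $\omega\in H$. For any measurable $g\ge0$, polar coordinates
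in $A_j$ and then in $H$ give
\begin{align*}
\E[g(p,A_{j+1})\mid\cF_j]
&\propto\E_{\omega,H}\int_0^\infty g(r\omega,H)\,\pi_j(r\omega)\,r^{d_j-1}\,dr\\
&\propto\E_H\int_Hg(p,H)\,\pi_j(p)\,\|p\|^{d_j-d_{j+1}}\,dp,
\end{align*}
with constants that do not depend on $g$. Since $d_j-d_{j+1}=d_j/2$, the claim
follows.

Now let $\pi=\pi_T$, and let $\nabla^2$ denote the Laplacian along the
$\nu$-dimensional space $A_T$. Every exponent $d_i/2$ is at least $4$, so $\pi$ is
twice continuously differentiable. It decays rapidly together with its
derivatives, and hence $\int_{A_T}\nabla^2\pi=0$. Let $\Pi$ be the orthogonal
projection onto the directions of $A_T$. For any $a\in\R^{d_0}$ and $p\ne a$,
\[
\nabla^2\log\|p-a\|=\frac\nu{\|p-a\|^2}-\frac{2\|\Pi(p-a)\|^2}{\|p-a\|^4}
\ge\frac{\nu-2}{\|p-a\|^2}.
\]
So outside the finitely many zeros of $\pi$,
\[
\frac{\nabla^2\pi}\pi=\nabla^2\log\pi+\|\nabla\log\pi\|^2
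\ge-2n\nu+\frac{\nu-2}2\sum_{j=0}^{T-1}\frac{d_j}{\|p-a_j\|^2}.
\]
Integrating against $\pi$ shows that the conditional expectation of the sum,
given $\cF_T$, is at most $4n\nu/(\nu-2)\le8n$.
\end{proof}

It remains to show that an accurate leaderboard lets the analyst place every
$a_j$ close to $p$. In stage $j$, split the directions of $A_j$ into $d_j/\nu$
orthogonal subspaces of dimension $\nu$. In each of them choose a $1/2$-net of
the unit sphere with at most $5^\nu$ points, and let $\Gamma_j$ be the union of
these nets. A vector in one of the subspaces has norm at most twice its largest
inner product with a point of that subspace's net. So if
\begin{equation}\label{eq:net}
\langle v,p-a_j\rangle\le30\alpha\qquad\text{for all }j<T\text{ and }v\in\Gamma_j,
\end{equation}
then $\|p-a_j\|^2\le3600\,\alpha^2d_j/\nu$ for all $j$. From now on let
\[
\alpha=\frac1{500}\sqrt{\frac{T\nu}n}\,.
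\]
Lemma~\ref{lem:halving} and Markov's inequality give
\begin{equation}\label{eq:rare}
\Pr\{\text{\eqref{eq:net} holds}\}\le\frac{28800\,n\alpha^2}{T\nu}<\frac16 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
In each part we give a way of probing and an event $G$ of probability at least
$5/6$, such that $G$ and error at most $\alpha$ together imply \eqref{eq:net}. By
\eqref{eq:rare}, the error then exceeds $\alpha$ with probability more than
$2/3$. By averaging, we can fix $p$ and the coins of the analyst.

\medskip\noindent\emph{Part (a).}
Let $\kappa=\min\{k,\lfloor n^{1/4}\rfloor\}$ and
$T=\nu=\lfloor\log_{10}(\kappa/2)\rfloor$. For large $n_0$ we have $\nu\ge4$ and
$\alpha=\Omega(\log(\min\{k,n\})/\sqrt n)$. In stage $j$ the analyst submits
$f_{v,0,\theta_t}$ once for each $v\in\Gamma_j$, where $t$ is the current round
and $\theta_t=3/4-t/(2\kappa)$. This takes at most $2^{T+1}5^\nu\le\kappa$ rounds
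in total. The analyst takes $a_j$ to be the point $a\in A_j$ of least norm such
that
\begin{equation}\label{eq:fit}
\big|\theta_t-\psi(\langle v,a\rangle)-R_t\big|\le\alpha
\quad\text{for every submission $f_{v,0,\theta_t}$ of stage $j$}.
\end{equation}
These constraints define a closed convex set. If it is empty, $a_j$ is the point
of least norm in $A_j$.

Let $G$ be the event $\|p\|\le1/\kappa$. Since $d_0\le\kappa$, it fails with
probability at most $\kappa^2d_0/n\le1/\kappa\le1/6$. On $G$, the true loss of the
$t$-th probe is within $1/(5\kappa)$ of $\theta_t$, so each probe is better than
all earlier ones. If also $\lberr\le\alpha$, then $a=p$ satisfies \eqref{eq:fit}.
Hence $\|a_j\|\le\|p\|\le1$, and
$|\psi(\langle v,p\rangle)-\psi(\langle v,a_j\rangle)|\le2\alpha$ for all
$v\in\Gamma_j$. This gives $|\langle v,p-a_j\rangle|\le20\alpha$, and so
\eqref{eq:net} holds.

\medskip\noindent\emph{Part (b).}
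Let $\nu=\lfloor\frac14\log k\rfloor$ and $T=\lfloor\frac1{10}\log_2n\rfloor$, so
that $\alpha=\Theta(\sqrt{\log(n)\log(k)/n})$. The analyst keeps a point $a$ and
an offset $\theta$ across stages, initially $0$ and $3/4$. In stage $j$ it sweeps
through $v\in\Gamma_j$ and submits $f_{v,a,\theta}$. Call round $t$ a \emph{hit}
if $\gamma=\theta-R_t$ exceeds $2\alpha$. After a hit the analyst sets
$a\leftarrow a+\gamma v$ and $\theta\leftarrow R_t$, and restarts the sweep. The
stage ends with $a_j=a$ after a full sweep without a hit. If $\theta$ falls below
$1/4$ or the rounds run out, the analyst gives up and uses the current $a$ for
all remaining stages. In all cases $a_j\in A_j$.

Let $G$ be the event $\|p\|^2\le6d_0/n$, which has probability at least $5/6$.
Since $\nu\le\sqrt n$ and $2^T\le n^{0.1}$, on $G$ we have
\[
\|p\|=o(1),\qquad\|p\|^2/\alpha^2=O(n^{0.1}),\qquad\|p\|^2/\alpha=o(1).
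\]
Assume $G$ and $\aterr\le\alpha$. Before each probe with $t>1$ we have
$R_{t-1}\ge\theta-2\alpha$. So at a hit either $t=1$ or $R_t\ne R_{t-1}$, and
$R_t$ is within $\alpha$ of the true loss of $f_t$. With
$s=\langle v,p-a\rangle$, this gives $\psi(s)\ge\gamma-\alpha\ge\gamma/2$, and
hence $s\ge5\gamma/2$. The update therefore decreases $\|p-a\|^2$ by
$2\gamma s-\gamma^2\ge4\gamma^2$.

For large $n_0$ this has three consequences. First, $\|p-a\|\le1$ throughout.
Second, $\theta$ drops by at most $\|p\|^2/(8\alpha)=o(1)$ in total. Third, there
are at most $\|p\|^2/(16\alpha^2)=O(n^{0.1})$ hits, so the number of probes is at
most
\[
\big(O(n^{0.1})+T\big)\,2^T5^\nu=O(n^{0.2}k^{0.41})<k .
\]
Thus the analyst never gives up. In the last sweep of stage $j$, every probe has
$R_{\cD_p}(f_t)\ge R_t-\alpha\ge\theta-3\alpha$. So
$\psi(\langle v,p-a_j\rangle)\le3\alpha$ for all $v\in\Gamma_j$. Since
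$\|p-a_j\|\le1$, this implies \eqref{eq:net}.
\end{proof}

\section{Conclusion}

A leaderboard can come within a factor of $O(\log n)$ of the nonadaptive rate,
even when the number of adaptive submissions is exponentially large. It cannot
reach that rate in general. The exponent $1/2$ that Hardt conjectured is
therefore correct, while the lower bound of Blum and Hardt is not tight.

Two questions remain. For polynomially many submissions, the optimal error lies
between $\log(n)/\sqrt n$ and $\log^{3/2}(n)/\sqrt n$, and we do not know where.
When $\log k\ge\log^2n$, our lower bound separates the adaptive and nonadaptive
rates only for attributed error. It is possible that leaderboard error
$O(\sqrt{\log(k)/n})$ can be achieved in that range.

\begin{thebibliography}{99}
\small
\bibitem{AD26} Y.~Allouah and J.~Duchi. How reusable are benchmarks with richer
feedback? arXiv:2609.32109, 2026.

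\bibitem{BNSSSU16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and
J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{BH15} A.~Blum and M.~Hardt. The Ladder: A reliable leaderboard for
machine learning competitions. In \emph{ICML}, 2015. arXiv:1502.04585.

\bibitem{DFHPRR15a} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and
A.~Roth. Preserving statistical validity in adaptive data analysis. In
\emph{STOC}, 2015.

\bibitem{DFHPRR15b} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and
A.~Roth. Generalization in adaptive data analysis and holdout reuse. In
\emph{NIPS}, 2015.

\bibitem{GLLMWYZ26} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P.~Woodruff, H.~Yu
and S.~Zhou. Adaptive data analysis and adversarial robustness on
insertion-deletion streams. arXiv:2611.08699, 2026.

\bibitem{GLWYZ26} E.~Gribelyuk, H.~Lin, D.~P.~Woodruff, H.~Yu and S.~Zhou.
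Adversarial robustness on insertion-deletion streams. In \emph{STOC}, 2026.
arXiv:2602.20854.

\bibitem{Hardt17} M.~Hardt. Climbing a shaky ladder: Better adaptive risk
estimation. arXiv:1706.02733, 2017.

\bibitem{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive
data analysis is hard. In \emph{FOCS}, 2014.

\bibitem{LT24} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved
lower bounds for private query release and adaptive data analysis.
arXiv:2412.14396, 2024.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.

\bibitem{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the
hardness of preventing false discovery. In \emph{COLT}, 2015.
\end{thebibliography}

\end{document}
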